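# Mutual information for an arbitrary input signal distribution in the nonlinear optical fiber channel with large anomalous dispersion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the channel governed by the nonlinear Schrödinger equation with anomalous dispersion and distributed band-limited Gaussian noise. The input is a periodic train of $N$ sinc pulses, and the receiver compensates the dispersion and projects onto these pulses. Let $\gamma LP$ be the nonlinear phase and $\tilde\beta$ the dimensionless dispersion. Fix the signal-to-noise ratio and the ratio of the noise and signal bandwidths, and let $\tilde\beta\to\infty$ with $N\gg\tilde\beta^{1/2}$ and $\gamma LP\ll\tilde\beta^{1/2}/\log^2\tilde\beta$. We prove that the mutual information per symbol approaches that of the linear channel, uniformly over all input distributions of the given average power. The lower bound holds for a noiseless receiver, and the upper bound assumes an arbitrarily weak receiver noise. With such a noise, the capacity tends to Shannon's value and the Gaussian input is asymptotically optimal, although the nonlinear phase may tend to infinity. The proof uses no expansion in the Kerr nonlinearity.

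## I. Introduction

A weak signal in an optical fiber obeys a linear equation, and the capacity per symbol is given by Shannon's formula [1],
$$\mathcal C=\log(1+\mathrm{SNR}).\tag{1}$$
At higher power the propagation is described by the nonlinear Schrödinger equation (NLSE) with noise. One would like to know how far Eq. (1) survives, and how much can be gained by adapting the input distribution to the nonlinearity.

For zero dispersion the per-sample channel is well understood [2, 3]. For nonzero dispersion there are perturbative calculations [4, 5] and achievable rates obtained from simplified models or simulations [6–8]. Rigorous bounds are known for split-step discretizations of the equation, notably the upper bound $\log(1+\mathrm{SNR})$ [9] and a lower bound at high power [10].

Reznichenko, Chernykh, Sedov and Terekhov [11] considered a complete model with a pulse-train input, wideband noise and a band-limited receiver. At large SNR they found the mutual information as a functional of the input distribution, to second order in $\gamma LP$. Here $\gamma$ is the Kerr coefficient, $L$ the fiber length and $P$ the signal power. Their optimal input is non-Gaussian and has memory. They estimated that the correction behaves as $(\gamma LP)^2\log\tilde\beta/\tilde\beta$ at large dispersion, and inferred that the effective nonlinear parameter is $\gamma LP/\tilde\beta^{1/2}$. A similar suggestion is made in Ref. [5]. The inference matters when $\gamma LP\gg1$, where a second-order calculation cannot justify it.

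In the present paper we prove, for anomalous dispersion and periodic signals, that smallness of this parameter is sufficient up to a logarithmic factor. Fix the SNR and the ratio of the noise and signal bandwidths, and suppose that
$$\tilde\beta\to\infty,\qquad \frac{N}{\tilde\beta^{1/2}}\to\infty,\qquad \frac{\gamma LP\,\log^2\tilde\beta}{\tilde\beta^{1/2}}\to0,\tag{2}$$
where $N$ is the number of symbols. Let $I_\gamma$ and $I_0$ be the mutual information with and without the nonlinearity. For any fixed positive level of receiver noise we show that
$$\sup_{\text{input distributions}}\frac1N\,|I_\gamma-I_0|\to0 .\tag{3}$$
For a noiseless receiver we obtain $I_\gamma\ge I_0-o(N)$.

Only the average input power is restricted. The supremum therefore includes codebooks, inputs with long memory and inputs with arbitrarily high peaks. There is no upper limit on $N$, and no filtering along the fiber. The statement extends to wavelength-division multiplexing (WDM) with a separate receiver for each channel, provided the number of channels is $o(\tilde\beta^{1/2})$.

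The main step is to show that the nonlinearity multiplies most cells of the time–frequency plane by a phase and does little else. A block phase-noise model of this kind was postulated by Dar, Shtaif and Feder [7]. Here it is derived from the equation, for every input.

The scale $\gamma LP\sim\tilde\beta^{1/2}$ is the kinetic scale of wave turbulence. For random data without forcing, Vassilev [12] obtained finer information on the spectrum by diagram expansions, in a range corresponding to $\gamma LP\ll\tilde\beta^{1/5}$. White-noise data for the defocusing equation on a fixed circle are treated in Ref. [13].

Our argument needs no randomness of the input. It uses the equivalence of the NLSE and the Heisenberg ferromagnet [14–16], whose weak form makes sense for spin fields with half a derivative [17]. The link between white noise and Brownian spin fields was emphasized in Ref. [18]. Our observation is that, after averaging over the carrier frequency, this half derivative is controlled by the mean power alone, with the loss of one logarithm.

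The paper is arranged as follows. Section II describes the model, and Section III the structure of the output signal. Section IV treats the mutual information, and Section V the optimal input distribution. The limitations of the result are collected in the Conclusion. The estimate for a single wave packet is proved in the Appendix.

Logarithms are natural. The signs $\lesssim$ and $O(\cdot)$ hide absolute constants only.

## II. Model of the channel

We use the model of Ref. [11] with the sinc envelope. All signals have period $T$, which corresponds to the frequency grid used in Ref. [5].

### A. The input signal model

Let $N=2M+1$, $T=NT_0$ and $W=2\pi/T_0$. The input signal is
$$X(t)=\sum_{k=-M}^{M}C_k\,s(t-kT_0),\qquad s(t)=\frac{\sin(\pi t/T_0)}{N\sin(\pi t/T)} .$$
These pulses form an orthogonal basis of the $T$-periodic functions with frequencies in $[-W/2,W/2]$. The vector $C\in\mathbb C^N$ may have any distribution with
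$$\mathbb E\sum_k|C_k|^2\le NP.\tag{4}$$

### B. The signal propagation model

The field satisfies
$$\partial_z\psi+i\beta\,\partial_t^2\psi-i\gamma|\psi|^2\psi=\eta,\qquad \psi(0,t)=X(t),\qquad \beta<0<\gamma.\tag{5}$$
The noise is circular Gaussian, independent of $C$, and has the correlator
$$\mathbb E\,\eta(z,t)\bar\eta(z',t')=\delta(z-z')\,\frac QT\sum_{|j|\le\tilde M}e^{2\pi ij(t-t')/T},\qquad \tilde M\ge M .$$
Its bandwidth is $\tilde W=2\pi(2\tilde M+1)/T$.

For smooth initial data and such a noise, Eq. (5) almost surely has a unique global adapted solution, continuous in $z$ with values in every Sobolev space [19, Theorems 1.1 and 1.5(i)]. By Itô's formula for $\int|\psi|^2dt$, the mean power at any $z\le L$ is at most
$$\mathcal P=P+QL\tilde W/2\pi.\tag{6}$$
This is the only quantitative a priori bound that we use.

### C. The receiver model and the post-processing

The receiver removes the dispersion and projects onto the pulses:
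$$\tilde C_k=\frac1{T_0}\int_0^T s(t-kT_0)\,\big[e^{i\beta L\partial_t^2}\psi(L,\cdot)\big](t)\,dt .$$
For $\gamma=0$ the vector $\tilde C-C$ has independent Gaussian entries of variance $QL/T_0$, so that $\mathrm{SNR}=PT_0/(QL)$.

The observed vector is $\tilde C+G$. The receiver noise $G$ is independent of everything else and has independent circular Gaussian entries of variance $\nu QL/T_0$, where $0\le\nu\le1$. The receiver of Ref. [11] has $\nu=0$.

To include WDM, we divide $[-W/2,W/2]$ into $n_c\ge1$ intervals, called channels. This splits $\mathbb C^N$ into orthogonal subspaces of dimensions $N_\mu$. We put
$$I_\gamma^{(\mu)}=I\big(C^{(\mu)};\tilde C^{(\mu)}+G^{(\mu)}\big),$$
where the superscript denotes the component in channel $\mu$. The quantity $I_0^{(\mu)}$ is defined in the same way for $\gamma=0$, with the same input distribution and the same $\nu$. For $n_c=1$ we omit $\mu$.

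The dimensionless parameters are
$$\tilde\beta=\frac{|\beta|LW^2}{2},\qquad \rho=\frac{\mathcal PT_0}{QL}=\mathrm{SNR}+\frac{\tilde W}{W},\qquad \Lambda=\log\big(2+|\beta|L\tilde W^2\big),$$
$$\varepsilon=\Big(\frac{\gamma L\mathcal P}{\tilde\beta^{1/2}}\Big)^{1/2}\Lambda+\frac{n_c}{\tilde\beta^{1/2}}+\frac{\tilde\beta^{1/2}}{N}.\tag{7}$$
At fixed SNR, $\tilde W/W$ and $n_c$, the conditions (2) give $\varepsilon\to0$.

## III. Structure of the output signal

**Theorem 1.** *In the model of Section II let $\varepsilon\le1$ and $n=\lfloor\varepsilon^{-1/6}\rfloor$. For every input distribution obeying (4) there are a non-random orthonormal basis of $\mathbb C^N$ and at most $N/n$ disjoint groups of its vectors, called cells, with the following properties. Each basis vector and each cell lies in one channel, and in this basis*
$$\tau\,\tilde C=C+Z+\Delta,\tag{8}$$
*where*

1. *$\tau$ is a random diagonal unitary matrix, constant on each cell and equal to $1$ outside the cells;*
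2. *$Z$ is independent of $C$ and has independent circular Gaussian entries of variance $QL/T_0$;*
3. *$\mathbb E\|\Delta\|_1\lesssim N\sqrt{\mathcal P}\,\varepsilon^{1/12}$, where $\|\Delta\|_1=\sum_j|\Delta_j|$.*

Both $\tau$ and $\Delta$ may depend on the input and on the noise.

### A. Dimensionless variables

Measure $z$ in units of $L$, and put $x=t/\sqrt{|\beta|L}$ and $q=\sqrt{\gamma L/2}\,\psi$. The period becomes $R=T/\sqrt{|\beta|L}$. The signal band becomes $[-K,K]$, where $K=(\tilde\beta/2)^{1/2}$ and $KR=\pi N$. Equation (5) reads
$$dq=i\big(q_{xx}+2|q|^2q\big)\,dz+dB,\qquad B=\sigma\sum_{|j|\le\tilde M}e_j(x)\,b_j(z),\qquad 0\le z\le1 .\tag{9}$$
Here $e_j=R^{-1/2}e^{2\pi ijx/R}$, and the $b_j$ are independent complex Brownian motions with $\mathbb E|b_j(z)|^2=z$.

We write $(f,g)=\int_0^Rf\bar g\,dx$. The bound (6) becomes
$$\mathbb E\,(q,q)\le a^2N,\qquad a^2=\frac{\pi\gamma L\mathcal P}{2K}=\rho\,\sigma^2 .\tag{10}$$
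For $\varepsilon\le1$ we have $R\ge1$, $\Lambda\ge1$, $\sigma\le a$ and
$$a\Lambda+n_c/K+1/R\lesssim\varepsilon .\tag{11}$$

Let $v=e^{-iz\partial_x^2}q$ and $d\tilde B=e^{-iz\partial_x^2}dB$. The process $\tilde B$ is a Brownian motion with the same covariance as $B$. Up to the factor $a/\sqrt{\mathcal P}$ and a fixed unitary map, $C$ is $v(0)$, and $\tilde C$ is the projection of $v(1)$ onto the signal band.

### B. A single wave packet

For a Schwartz function $\phi$ and a point $\zeta=(y,\omega)$ of the time–frequency plane, define the periodic wave packet
$$\phi^\zeta(x)=\sum_{l\in\mathbb Z}e^{i\omega(x+lR-y)}\,\phi(x+lR-y).$$
With $\langle x\rangle=(1+x^2)^{1/2}$, put
$$\|\phi\|_*=\sup\big\{\langle x\rangle^5\,|\partial_x^ke^{iz\partial_x^2}\phi(x)|:\ x\in\mathbb R,\ 0\le z\le1,\ 0\le k\le3\big\}.$$
The symbol $\mathbb A$ denotes the expectation followed by the uniform average over $\zeta\in[0,R]\times[-K,K]$.

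**Proposition.** *Let $\varepsilon\le1$. There are progressively measurable processes $\tau^\zeta(z)$ of modulus one such that, for every Schwartz function $\phi$,*
$$\mathbb A\,\Big|\tau^\zeta(1)\,(v(1),\phi^\zeta)-(v(0),\phi^\zeta)-\int_0^1\tau^\zeta(z)\,(d\tilde B,\phi^\zeta)\Big|\lesssim a^2\Lambda\,\|\phi\|_* .\tag{12}$$

The natural size of a packet amplitude is $a$, so the relative error is $a\Lambda$. The phase $\tau^\zeta$ does not depend on $\phi$, and so many neighboring packets can share it. The proof is given in the Appendix.

### C. Proof of Theorem 1

*The packets.* Put $r=\lfloor R\rfloor$, $\ell=R/r\in[1,2]$, $b=2\pi/\ell$ and $b'=b(1+1/n)$. Choose a smooth real function $\vartheta$ supported in $|\xi|\le(1+1/n)/2$, with
$$\sum_{k\in\mathbb Z}\vartheta(\xi+k)^2=1,\qquad |\vartheta^{(j)}|\lesssim n^j\quad(j\le5).$$
Let $g$ be the Nyquist pulse with Fourier transform $\sqrt\ell\,\vartheta(\xi/b)$. Its translates $g_l=g(\cdot-l\ell)$ are orthonormal on the line.

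Since $R=r\ell$, the packets $g_l^\zeta$ with $0\le l<r$ are orthonormal on the period. Their spectra lie within $b'/2$ of $\omega$. Differentiating the Fourier transform five times gives $\|g_l\|_*\lesssim n^5$ for $0\le l<n$.

*The cells.* For an offset $(y_0,\omega_0)\in[0,R]\times[0,b']$ consider the points
$$\zeta=(y_0+jn\ell,\ \omega_0+kb'),\qquad 0\le j<\lfloor r/n\rfloor,\quad k\in\mathbb Z .$$
Keep those for which $[\omega-b'/2,\omega+b'/2]$ lies in one channel. Each such point defines a cell $\{g_l^\zeta:0\le l<n\}$, and all these vectors together are orthonormal.

Since $2Kr/b=N$, there are at most $N/n$ cells. At least $2K/b'-2n_c$ values of $k$ are kept, and each gives at least $r-n$ vectors. By (11), the number of missing dimensions is
$$\lesssim N\,(1/n+n_c/K+n/R)\lesssim N/n .$$
Complete the system to an orthonormal basis within each channel.

*The noise.* Set $\tau(z)=\tau^\zeta(z)$ on the cell $\zeta$, and $\tau(z)=1$ on the added vectors. For each basis vector $f$ define
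$$Z_f=\int_0^1\tau(z)\,(d\tilde B,f).$$
The processes $(\tilde B,f)/\sigma$ are independent standard complex Brownian motions. By Lévy's characterization, this remains true when their increments are multiplied by adapted factors of modulus one. The input is known at $z=0$, so $Z$ has property 2. Define $\Delta$ by (8) with $\tau=\tau(1)$.

*The error.* For a nonnegative function of $\zeta$ that is $R$-periodic in $y$, the sum over the cells, averaged over the offset, is at most $N/n$ times the mean over $[0,R]\times[-K,K]$. Hence (12) provides an offset for which the cells contribute $\lesssim Na^2\Lambda n^5$ to $\mathbb E\|\Delta\|_1$.

By (10) and the Cauchy–Schwarz inequality, the added vectors contribute $\lesssim (N/n)^{1/2}\,aN^{1/2}$. Altogether,
$$\mathbb E\|\Delta\|_1\lesssim Na\,\big(\varepsilon n^5+n^{-1/2}\big)\lesssim Na\,\varepsilon^{1/12}.$$
Returning to the original units replaces $a$ by $\sqrt{\mathcal P}$. ∎

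## IV. Mutual information

**Theorem 2.** *In the model of Section II suppose that $\delta=(\rho^6\varepsilon)^{1/36}\le1$. For every input distribution obeying (4),*
$$\frac1N\sum_\mu\big|I_\gamma^{(\mu)}-I_0^{(\mu)}\big|\lesssim\nu^{-1/6}\,\delta\qquad\text{if }0<\nu\le1,\tag{13}$$
$$\frac1N\sum_\mu\max\big(I_0^{(\mu)}-I_\gamma^{(\mu)},\,0\big)\lesssim\delta^{6/7}\qquad\text{if }\nu=0.\tag{14}$$

Equation (3) is the case $n_c=1$ of (13). The SNR may also grow. For example, for $n_c=1$ and a fixed $\theta\in(0,1/2)$, we have $\delta\to0$ as $\tilde\beta\to\infty$ if
$$\gamma L\mathcal P\le\tilde\beta^{1/2-\theta},\qquad \rho\le\tilde\beta^{\theta/20},\qquad N\ge\tilde\beta .$$

We need the continuity of the mutual information under perturbations that are small in the mean. Related estimates for the quadratic distance are due to Polyanskiy and Wu [20].

**Lemma 1.** *Let $X$, $V$, $\Delta$ be random vectors in $\mathbb C^N$ with finite second moments. Let $G$ be a standard circular Gaussian vector independent of them, and let $d=\mathbb E\|\Delta\|_1/N$. Then*
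$$|I(X;V+\Delta+G)-I(X;V+G)|\lesssim N\,d^{1/3}.$$

*Proof.* Assume $d>0$ and put $\lambda=\min(1/2,d^{1/3})$. Write $G=G_1+G_2$, with independent parts of variances $\lambda$ and $1-\lambda$. Data processing and the chain rule give
$$I(X;V+\Delta+G)\le I(X;V+G_2,\ \Delta+G_1)\le I(X;V+G_2)+I(\Delta;\Delta+G_1),$$
$$I(X;V+G_2)\le I(X;V+G,\ G_1)\le I(X;V+G)+I(G;G_1).\tag{15}$$
Here $I(G;G_1)=-N\log(1-\lambda)\le2Nd^{1/3}$.

The quantity $I(\Delta;\Delta+G_1)$ is at most the sum of the corresponding quantities for the coordinates. So consider a scalar $\xi$ with $\mathbb E|\xi|=t$, and an independent standard circular Gaussian $g$. Let $\hat\xi$ be obtained by rounding the real and imaginary parts of $\xi$ toward zero. Then
$$I(\xi;\xi+g)\le H(\hat\xi)+\log\big(1+\mathbb E|\xi-\hat\xi|^2\big),\qquad \mathbb E|\xi-\hat\xi|^2\le2\min(1,t).$$
By comparison with the geometric law, an integer variable with mean modulus at most $t$ has entropy at most
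$$(1+t)\log(1+t)-t\log t+\min(1,t)\log2 .$$
Thus $I(\xi;\xi+g)\lesssim\min(t^{1/2},t^{1/3})$.

This bound is concave in $t$. Therefore $I(\Delta;\Delta+G_1)\lesssim N\min(t^{1/2},t^{1/3})$ with $t=d/\sqrt\lambda$, and this is $\lesssim Nd^{1/3}$. The opposite inequality follows by exchanging $V$ and $V+\Delta$. ∎

*Proof of Theorem 2.* Since $\rho\ge1$, we have $\varepsilon\le1$, and Theorem 1 applies. Let $\nu>0$. Round the entries of $\tau$ to the nearest $n$th roots of unity, and call the result $\hat\tau$. There are at most $N/n$ cells, so
$$\sum_\mu H(\hat\tau^{(\mu)})\le\frac Nn\log n\lesssim N\varepsilon^{1/12}.\tag{16}$$
By (8),
$$\hat\tau(\tilde C+G)=C+Z+\Delta'+G',\qquad \Delta'=\Delta+(\hat\tau-\tau)\tilde C,\qquad G'=\hat\tau G .$$
The entries of $\hat\tau-\tau$ are at most $\pi/n$ in modulus, so $\mathbb E\|\Delta'\|_1\lesssim N\sqrt{\mathcal P}\varepsilon^{1/12}$. By rotation invariance, $G'$ has the law of $G$ and is independent of $(C,Z,\Delta',\hat\tau)$.

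Fix a channel and omit its index. The pairs $(\tilde C+G,\hat\tau)$ and $(C+Z+\Delta'+G',\hat\tau)$ determine each other. Hence
$$|I_\gamma-I(C;C+Z+\Delta'+G')|\le H(\hat\tau).$$
Moreover, $I(C;C+Z+G')=I_0$.

Apply Lemma 1 in each channel, after dividing all vectors by $(\nu QL/T_0)^{1/2}$. Summing over the channels and using the concavity of $d^{1/3}$, we get
$$\sum_\mu\big|I_\gamma^{(\mu)}-I_0^{(\mu)}\big|\lesssim N\varepsilon^{1/12}+N\big(\varepsilon^{1/12}\sqrt{\rho/\nu}\,\big)^{1/3}.$$
This proves (13).

For $\nu=0$, add a receiver noise of relative variance $\nu'=\delta^{6/7}$. It cannot increase $I_\gamma^{(\mu)}$. By (15), it lowers $I_0^{(\mu)}$ by at most $N_\mu\log(1+\nu')$. Now (13) with $\nu'$ gives (14). ∎

## V. Optimal input signal distribution

Let $\mathcal C=\sup I_\gamma/N$ for $n_c=1$, where the supremum is over all distributions obeying (4). Let $P^{(0)}$ be the distribution with independent circular Gaussian symbols of power $P$.

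**Corollary.** *Suppose that the assumptions of Theorem 2 hold.*

*(a) For $n_c=1$ and $0<\nu\le1$,*
$$\mathcal C=\log\Big(1+\frac{\mathrm{SNR}}{1+\nu}\Big)+O(\nu^{-1/6}\delta).\tag{17}$$
*No input distribution gains more than $O(\nu^{-1/6}\delta)$ per symbol over $P^{(0)}$.*

*(b) In the same case, suppose that an input achieves $I_\gamma/N\ge\mathcal C-\kappa$. Then the law of $C+Z+G$ has relative entropy at most $N[\kappa+O(\nu^{-1/6}\delta)]$ with respect to the corresponding law for $P^{(0)}$.*

*(c) For $\nu=0$ and $n_c$ separate receivers, the input $P^{(0)}$ gives*
$$\frac1N\sum_\mu I_\gamma^{(\mu)}\ge\log(1+\mathrm{SNR})-O(\delta^{6/7}).$$

*Proof.* Let $D\ge0$ be the relative entropy in (b). Writing out the Gaussian density and using (4), we find
$$I_0\le N\log\Big(1+\frac{\mathrm{SNR}}{1+\nu}\Big)-D,$$
with equality and $D=0$ for $P^{(0)}$. Together with (13) this gives (a) and (b).

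For $P^{(0)}$ and $\nu=0$ we have $I_0^{(\mu)}=N_\mu\log(1+\mathrm{SNR})$. So (c) follows from (14). ∎

In Ref. [11] the advantage of the optimal input over the Gaussian one first appears in the fourth order in $\gamma LP$. Part (a) is a non-perturbative counterpart of this finding. In the regime (2), and with a fixed $\nu>0$, the advantage per symbol tends to zero even when $\gamma LP\to\infty$.

Theorem 2 applies to each distribution separately. Thus, in the same regime, the largest mutual information per symbol under any further constraint, such as a fixed constellation or a peak-power limit, also approaches its value for the linear channel.

## VI. Conclusion

We have compared the NLSE channel with the linear channel for all input distributions at once. For anomalous dispersion, periodic signals and fixed SNR and bandwidth ratio, the nonlinearity causes a vanishing loss per symbol in the regime (2). If the receiver has some noise, it also gives a vanishing gain. The reason is Eq. (8): the main effect of the nonlinearity is one phase per cell, and these phases carry little entropy.

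The result has the following limitations.

- Normal dispersion is not covered. The matrices of the Appendix then belong to the noncompact group $SU(1,1)$, and our estimates use unitarity.
- The upper bound on $I_\gamma$ is not proved for $\nu=0$.
- Our small parameter is $(\gamma LP)^2\log^4\tilde\beta/\tilde\beta$, whereas perturbation theory gives the first power of the logarithm. We do not prove that (3) fails beyond this scale.
- The exponents in Theorem 2 are small and the constants are not computed. The theorem is an asymptotic statement and gives no numerical estimate for a particular link.

## Appendix: Proof of the Proposition

### 1. Notation and two lemmas

For matrices, $|\cdot|$ is the Hilbert–Schmidt norm and $*$ is the Hermitian conjugate. Put
$$\Gamma=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad \mathcal U(q)=\begin{pmatrix}0&q\\-\bar q&0\end{pmatrix},\qquad \mathcal V(q)=i\begin{pmatrix}|q|^2&q_x\\ \bar q_x&-|q|^2\end{pmatrix}.$$
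The matrices $\mathcal U$ and $\mathcal V$ are traceless and anti-Hermitian. Direct multiplication gives
$$\mathcal U\big(iq_{xx}+2i|q|^2q\big)=\mathcal V_x-[\mathcal U,\mathcal V],\qquad [\Gamma,\mathcal V]=2i\,\mathcal U_x,\qquad[\Gamma,\mathcal U]=2\Gamma\mathcal U.\tag{A1}$$

The first lemma is a variant of the trace formula, or nonlinear Plancherel identity, for the Zakharov–Shabat system [21]. It holds at any amplitude.

**Lemma 2.** *Let $p$ be continuous on $[0,t]$. Let $\mathcal T_\omega\in SU(2)$ be the value at $x=t$ of the solution of $\mathcal T_x=\mathcal U(pe^{-i\omega x})\mathcal T$, $\mathcal T(0)=\mathbf 1$. Then*
$$\int_{\mathbb R}|\mathcal T_\omega-\mathbf 1|^2\,d\omega=4\pi\int_0^t|p|^2dx .$$

*Proof.* Let $A(x,\omega)$ be the upper left entry of the solution. Then $|\mathcal T_\omega-\mathbf 1|^2=4(1-\operatorname{Re}A(t,\omega))$, and
$$A(x,\omega)=1-\int_0^x\!dx_1\int_0^{x_1}\!dx_2\;p(x_1)\bar p(x_2)\,e^{-i\omega(x_1-x_2)}A(x_2,\omega).$$
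Iteration shows that $A$ is entire in $\omega$ and bounded for $\operatorname{Im}\omega\le0$. The equation then gives $A(x,-i\lambda)\to1$ uniformly in $x$ as $\lambda\to+\infty$. Substituting this back, we obtain
$$\lambda\big(1-A(t,-i\lambda)\big)\to\int_0^t|p|^2dx .$$
By the Poisson formula for the lower half-plane,
$$\lambda\big(1-\operatorname{Re}A(t,-i\lambda)\big)=\frac1\pi\int_{\mathbb R}\frac{\lambda^2}{\lambda^2+\omega^2}\big(1-\operatorname{Re}A(t,\omega)\big)\,d\omega .$$
The integrand is nonnegative, and monotone convergence finishes the proof. ∎

Let $m(x)=\langle x\rangle^{-2}$, and define
$$\mathcal E(f)=\int_{\mathbb R}m^2(x)\Big(|f(x)|^2+\int_{-1}^1\frac{|f(x+t)-f(x)|^2}{t^2}\,dt\Big)dx .$$

**Lemma 3.** *If $f$ and $g$ are bounded and Lipschitz, and $|\varphi|+|\varphi_x|\lesssim m^2$, then*
$$\Big|\int_{\mathbb R}\varphi\,f_x\,g\,dx\Big|\lesssim\mathcal E(f)^{1/2}\,\mathcal E(g)^{1/2}.$$

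*Proof.* The expression $\mathcal E$ with $m$ replaced by $1$ is equivalent to the squared norm of $H^{1/2}(\mathbb R)$. Hence $\|\chi f\|^2_{H^{1/2}}\lesssim\mathcal E(f)$ whenever $|\chi|+|\chi_x|\lesssim m$. This applies to $\chi=m$ and to $\chi=\varphi/m$. Now write
$$\varphi f_xg=(mf)_x\,\frac{\varphi}{m}\,g-\frac{m_x}{m}\,\varphi fg .$$
The first term is estimated by the duality of $H^{-1/2}$ and $H^{1/2}$, and the second by the Cauchy–Schwarz inequality. ∎

For matrix functions we apply Lemma 3 entry by entry.

### 2. The moving frame

Fix $\zeta=(y,\omega)$. For an $R$-periodic function $f$ put
$$f_\zeta(x,z)=e^{-i\omega x-i\omega^2z}f(x+y+2\omega z,z),\qquad x\in\mathbb R .$$
By Galilean invariance, $q_\zeta$ satisfies Eq. (9) with the noise $\sum_kh_k\,dw_k$. Here the $w_k$ are independent real standard Brownian motions, and the $h_k$ run over the functions $\sigma(e_j)_\zeta/\sqrt2$ and $i\sigma(e_j)_\zeta/\sqrt2$.

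We use two properties of this noise. First, Bessel's inequality on the period and the bound $\sum_l\langle x+lR\rangle^{-2}\lesssim1$ give, for any function $p$,
$$\sum_k\Big|\int_{\mathbb R}h_k\,p\,dx\Big|^2\le\sigma^2\int_0^R\Big(\sum_l|p(x+lR)|\Big)^2dx\lesssim\sigma^2\int_{\mathbb R}\langle x\rangle^2|p|^2dx .\tag{A2}$$
The same holds with $\bar h_k$ in place of $h_k$.

Second, $\sum_kh_k(x)h_k(x')=0$, and the bound for the Dirichlet kernel gives
$$\Big|\sum_kh_k(x)\bar h_k(x')\Big|\le\sigma^2\min\Big(\frac{2\tilde M+1}{R},\ \frac1{\operatorname{dist}(x-x',R\mathbb Z)}\Big).\tag{A3}$$
The integral of (A3) in $x'$ over any unit interval is $\lesssim\sigma^2\Lambda$.

For each $z$ define $F(x,z)\in SU(2)$ and $f$ by
$$F_x=\mathcal U(q_\zeta)F,\qquad F(0,z)=\mathbf 1,\qquad f=F-\mathbf 1 .$$
We claim that, for all $x$, $t$ and $z$,
$$\mathbb A\,|F(x+t,z)-F(x,z)|^2\lesssim a^2\min\big(|t|,\,Kt^2\big).\tag{A4}$$

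Indeed, $|F(x+t)-F(x)|$ is the distance from $\mathbf 1$ of the transfer matrix between $x$ and $x+t$. A constant phase in the potential conjugates that matrix by a diagonal unitary matrix, so it does not change the distance. For each $\omega$, the shift $2\omega z$ is absorbed by the average over $y$.

We can therefore apply Lemma 2 at fixed $y$. With (10) it gives a bound $\lesssim K^{-1}|t|\,a^2N/R\lesssim a^2|t|$. The distance is also at most $\sqrt2$ times the integral of $|q_\zeta|$ over the interval. By the Cauchy–Schwarz inequality, this gives a bound $\lesssim t^2a^2N/R\lesssim a^2Kt^2$. This proves (A4).

Integrating (A4), and using $\log(2+K)\lesssim\Lambda$, we obtain
$$\mathbb A\,\mathcal E\big(f(\cdot,z)\big)\lesssim a^2\Lambda,\qquad 0\le z\le1.\tag{A5}$$

### 3. The equation for the spin field

From now on $\mathcal U$ and $\mathcal V$ without an argument refer to $q_\zeta$. Let $\Psi_0(z)\in SU(2)$ solve
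$$\partial_z\Psi_0=\mathcal V|_{x=0}\,\Psi_0,\qquad \Psi_0(0)=\mathbf 1 ,$$
and put
$$\Psi=F\Psi_0,\qquad S=\Psi^*\Gamma\Psi .$$

At fixed $x$, the matrix $F$ is a smooth function of the potential in $L^2$ of the interval between $0$ and $x$. By variation of constants, its first and second derivatives in a direction $h$ are
$$F\,\Omega^h\quad\text{and}\quad2F\int_0^x(\partial_x\Omega^h)\,\Omega^h\,dx',\qquad\text{where}\quad \Omega^h=\int_0^xF^*\mathcal U(h)F\,dx' .$$
When $h$ is the drift in Eq. (9), the first identity in (A1) gives $F^*\mathcal U(h)F=(F^*\mathcal VF)_x$. In that case $F\Omega^h=\mathcal VF-F\,\mathcal V|_{x=0}$.

Itô's formula therefore yields
$$d\Psi=\mathcal V\Psi\,dz+\Psi\sum_k\big(\Omega_k\,dw_k+\Xi_k\,dz\big),$$
$$\Omega_k=\int_0^x\Psi^*\mathcal U(h_k)\Psi\,dx',\qquad \Xi_k=\int_0^x(\partial_x\Omega_k)\,\Omega_k\,dx' .$$

The other identities in (A1) give $SS_x=2\Psi^*\mathcal U\Psi$ and $\Psi^*[\Gamma,\mathcal V]\Psi=i(SS_x)_x$. We arrive at the Heisenberg equation with noise:
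$$dS=i(SS_x)_x\,dz+\sum_k[S,\Omega_k]\,dw_k+\mathcal I\,dz,\tag{A6}$$
$$\mathcal I=\sum_k\big(\Xi_k^*S+S\,\Xi_k+\Omega_k^*S\,\Omega_k\big).$$

Each entry of $\mathcal I$ is a sum of double integrals, between $0$ and $x$, of the kernel in (A3) or its conjugate, multiplied by bounded factors. Hence
$$|\mathcal I|\lesssim\sigma^2\Lambda\,\langle x\rangle^2.\tag{A7}$$

All coefficients in (A6) grow at most polynomially in $x$, so the equation can be integrated against a Schwartz function $\varphi$. Changing the order of integration, we get
$$\int\varphi\,[S,\Omega_k]\,dx=\int\big[\Sigma,\Psi^*\mathcal U(h_k)\Psi\big]\,dx,\qquad \Sigma(x)=\int_x^{\pm\infty}\varphi S\,dx',\tag{A8}$$
where the sign is that of $x$.

### 4. The spin stays close to its initial direction

Put $S_0(z)=S(0,z)$ and $\tilde u=S-S_0$. Since $|S(x)-S(x')|\le2|F(x)-F(x')|$, we have $\mathcal E(\tilde u)\lesssim\mathcal E(f)$.

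Fix a smooth compactly supported function $\chi\ge0$ with unit integral, and let $S_\chi=\int\chi S\,dx$. Then $|S_\chi-S_0|^2\lesssim\mathcal E(f)$, and
$$\int\chi\,(SS_x)_x\,dx=\int\chi_{xx}\,S_0\tilde u\,dx-\int\chi_x\,\tilde u\tilde u_x\,dx .$$
By (A6) we can write $S_\chi(z)-S_\chi(0)=A_1+A_2+A_3$, with the following terms.

- $A_1$ comes from the first integral on the right, and $|A_1|^2\lesssim\int_0^1\mathcal E(f)\,dz$.
- $A_2$ is the stochastic integral, and $\mathbb E|A_2|^2\lesssim\sigma^2$ by (A8) and (A2).
- $A_3$ comes from the second integral and from $\mathcal I$. By Lemma 3 and (A7), $|A_3|\lesssim\int_0^1\mathcal E(f)\,dz+\sigma^2\Lambda$.

The matrix $S_\chi$ is bounded by an absolute constant. Therefore
$$|S_\chi(z)-S_\chi(0)|^2\lesssim|A_1|^2+|A_2|^2+|A_3| ,$$
and only the first moment of $\mathcal E(f)$ is needed. Since $S_0(0)=\Gamma$, the bound (A5) gives
$$\mathbb A\,\mathcal E_1(z)\lesssim a^2\Lambda,\qquad\text{where}\quad \mathcal E_1=\mathcal E(f)+|S_0-\Gamma|^2 .\tag{A9}$$

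We can now define the phase. Let $\alpha$ be the upper left entry of $\Psi_0$. Put $\hat\alpha=\alpha/|\alpha|$, with $\hat\alpha=1$ if $\alpha=0$, and set
$$\Theta=\operatorname{diag}\big(\hat\alpha,\hat\alpha^{-1}\big),\qquad \tau^\zeta=\hat\alpha^{-2}.$$
This process is progressively measurable, with $\tau^\zeta(0)=1$. Conjugation by $\Theta$ multiplies the upper right entry of a matrix by $\tau^\zeta$; in particular, $\Theta^*\mathcal U(h)\Theta=\mathcal U(\tau^\zeta h)$.

Furthermore, $|\Psi_0-\Theta|\lesssim|[\Gamma,\Psi_0]|=|S_0-\Gamma|$. With $u=S-\Gamma$ we conclude that
$$\mathcal E(u)+\int m^2\,|\Psi-\Theta|^2dx\lesssim\mathcal E_1 .\tag{A10}$$

### 5. Evolution of the packet amplitude

Let $\|\phi\|_*=1$ and $\Phi=e^{iz\partial_x^2}\phi$. Galilean invariance of the linear equation gives
$$\int_{\mathbb R}\bar\Phi\,q_\zeta\,dx=(v,\phi^\zeta),\qquad \sum_k\Big(\int_{\mathbb R}\bar\Phi\,h_k\,dx\Big)dw_k=(d\tilde B,\phi^\zeta).\tag{A11}$$
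Consider the quantity
$$J(z)=-\frac12\int_{\mathbb R}\bar\Phi_x\,S_{12}\,dx .$$

*The value of $J$.* Unitarity gives $f^*=-f-f^*f$, so $F^*\Gamma F=\Gamma+[\Gamma,f]+O(|f|^2)$. It follows that
$$S-S_0=\Theta^*[\Gamma,f]\,\Theta+O\big(|f|^2+|S_0-\Gamma|^2\big).$$
The upper right entry of the first term is $2\tau^\zeta f_{12}$. Since $\int\bar\Phi_x\,dx=0$, integration by parts gives
$$J=\tau^\zeta\int\bar\Phi\,\partial_xf_{12}\,dx+O(\mathcal E_1).$$
Next, $\mathcal U=F_xF^*=f_x+f_xf^*$, so that $\partial_xf_{12}=q_\zeta-(f_xf^*)_{12}$. By Lemma 3 and (A11),
$$J(z)=\tau^\zeta(z)\,(v(z),\phi^\zeta)+O\big(\mathcal E_1(z)\big).\tag{A12}$$

*The drift of $J$.* We have $SS_x=\Gamma u_x+uu_x$. So the upper right entry of $i(SS_x)_x$ equals
$$i\,\partial_x^2S_{12}+i\,\partial_x(uu_x)_{12}.$$
The contribution of the first term cancels that of $\partial_z\bar\Phi=-i\bar\Phi_{xx}$. By Lemma 3, (A10) and (A7), the remaining drift is
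$$\frac i2\int\bar\Phi_{xx}\,(uu_x)_{12}\,dx-\frac12\int\bar\Phi_x\,\mathcal I_{12}\,dx=O\big(\mathcal E_1+\sigma^2\Lambda\big).\tag{A13}$$

*The martingale part of $J$.* Use (A8) with $\varphi=-\bar\Phi_x$. Then $\Sigma=\bar\Phi\,\Gamma+\Sigma_1$, where
$$|\Sigma_1(x)|\le\int_{|x'|\ge|x|}\langle x'\rangle^{-5}|u|\,dx'\lesssim\langle x\rangle^{-5/2}\,\mathcal E_1^{1/2}.$$
Since $[\Gamma,\Theta^*\mathcal U(h_k)\Theta]_{12}=2\tau^\zeta h_k$, the coefficient of $dw_k$ in $dJ$ is
$$\tau^\zeta\int\bar\Phi\,h_k\,dx+\int\big(p_1h_k+p_2\bar h_k\big)\,dx .$$
The functions $p_1$ and $p_2$ do not depend on $k$, and they satisfy
$$|p_1|+|p_2|\lesssim|\Sigma_1|+|\Phi|\,|\Psi-\Theta| .$$
By (A10), $\int\langle x\rangle^2(|p_1|^2+|p_2|^2)\,dx\lesssim\mathcal E_1$.

Thus the martingale part of $J(1)-J(0)$ equals $\int_0^1\tau^\zeta\,(d\tilde B,\phi^\zeta)+\mathcal M$. By the Itô isometry, (A2) and (A9),
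$$\mathbb A\,|\mathcal M|^2\lesssim\sigma^2\int_0^1\mathbb A\,\mathcal E_1\,dz\lesssim a^4\Lambda .\tag{A14}$$

Combine (A12) at $z=0$ and $z=1$ with (A13). The expression under the average in (12) is then
$$\lesssim\mathcal E_1(0)+\mathcal E_1(1)+\int_0^1\mathcal E_1\,dz+\sigma^2\Lambda+|\mathcal M| .$$
By (A9) and (A14), its average is $\lesssim a^2\Lambda$. This proves the Proposition. ∎

## References

[1] C. E. Shannon, Bell Syst. Tech. J. **27**, 379 (1948).

[2] M. I. Yousefi and F. R. Kschischang, *On the per-sample capacity of nondispersive optical fibers*, arXiv:1410.1924.

[3] I. S. Terekhov, A. V. Reznichenko, Ya. A. Kharkov and S. K. Turitsyn, *Optimal input signal distribution and per-sample mutual information for nondispersive nonlinear optical fiber channel at large SNR*, arXiv:1508.05774.

[4] E. E. Narimanov and P. Mitra, *The channel capacity of a fiber optics communication system: perturbation theory*, arXiv:physics/0007033.

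[5] I. S. Terekhov, A. V. Reznichenko and S. K. Turitsyn, *Calculation of mutual information for nonlinear communication channel at large SNR*, arXiv:1607.01184.

[6] P. P. Mitra and J. B. Stark, Nature **411**, 1027 (2001).

[7] R. Dar, M. Shtaif and M. Feder, *New bounds on the capacity of fiber-optics communications*, arXiv:1305.1762.

[8] F. J. García-Gómez and G. Kramer, *Mismatched models to lower bound the capacity of optical fiber channels*, arXiv:2004.04709.

[9] G. Kramer, M. I. Yousefi and F. R. Kschischang, *Upper bound on the capacity of a cascade of nonlinear and noisy channels*, arXiv:1503.07652.

[10] M. Sefidgaran and M. Yousefi, *Lower bound on the capacity of the continuous-space SSFM model of optical fiber*, arXiv:2011.11341.

[11] A. V. Reznichenko, A. I. Chernykh, E. V. Sedov and I. S. Terekhov, *Optimal input signal distribution for nonlinear optical fiber channel with small Kerr nonlinearity*, arXiv:2106.11586.

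[12] K. D. Vassilev, *One-dimensional wave kinetic theory*, arXiv:2408.13693.

[13] A. Deya, *Cubic NLS on the circle with white-noise initial data: a strong solution*, arXiv:2612.12903.

[14] H. Hasimoto, J. Fluid Mech. **51**, 477 (1972).

[15] M. Lakshmanan, Phys. Lett. A **61**, 53 (1977).

[16] V. E. Zakharov and L. A. Takhtadzhyan, Theor. Math. Phys. **38**, 17 (1979).

[17] R. L. Jerrard and D. Smets, *On Schrödinger maps from $T^1$ to $S^2$*, Ann. Sci. Éc. Norm. Supér. **45**, 637 (2012).

[18] Y. Angelopoulos, R. Killip and M. Visan, *Invariant measures for integrable spin chains and an integrable discrete nonlinear Schrödinger equation*, SIAM J. Math. Anal. **52**, 135 (2020).

[19] K. Cheung and R. Mosincat, *Stochastic nonlinear Schrödinger equations on tori*, arXiv:1803.02817.

[20] Y. Polyanskiy and Y. Wu, IEEE Trans. Inf. Theory **62**, 3992 (2016).

[21] L. D. Faddeev and L. A. Takhtajan, *Hamiltonian Methods in the Theory of Solitons* (Springer, Berlin, 1987).
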